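\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,times,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\htheta}{\hat{\btheta}}
\newcommand{\ttheta}{\widetilde{\btheta}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\opnorm}[1]{\|#1\|_{\mathrm{op}}}
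\newcommand{\GA}{\mathcal{A}_{\mathrm{GA}}}
\DeclareMathOperator{\cossim}{cossim}

\title{Sharp Guarantees for Unlearning with Gradient Ascent\\ on ReLU Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient ascent is the simplest way to remove training points from a trained network. Melamed, Yehudai and Vardi proved that one ascent step brings a two-layer ReLU network close to an approximate Karush--Kuhn--Tucker (KKT) point of the margin-maximization problem on the retained data. For $m$ samples and width $n$, their proof needs pairwise correlations of order $1/(mn)$, so Gaussian data must have dimension $d\gtrsim m^2n^2$. We prove a guarantee for the same step that needs only a well-conditioned Gram matrix, which Gaussian data have once $d\gtrsim m$. It covers forget sets of any size and improves all three success parameters. A lower bound shows that its stationarity error is optimal up to a constant, even against any number of ascent steps. For networks trained by gradient flow on nearly orthogonal data, the guarantee is independent of the width. For the max-margin network and $d\gtrsim m\log m$, a step computed from the forgotten point alone approximates the exact max-margin network of the retained data. Finally, for networks of any depth with all layers trained, we obtain a margin-dependent guarantee for most training points.
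\end{abstract}

\section{Introduction}

The owner of a trained model may be required to delete some of its training data. Retraining achieves this at a high cost, and machine unlearning \cite{cao} looks for cheaper procedures with a similar outcome. Many practical procedures are built around gradient ascent on the loss of the deleted points \cite{golatkar,kurmanji}. It is therefore useful to know how much gradient ascent can achieve by itself.

Melamed, Yehudai and Vardi \cite{myv} made this question precise using implicit bias. Gradient flow on a homogeneous network tends to a KKT point of a margin-maximization problem \cite{lyu,ji}. They accordingly call an algorithm \emph{$(\epsilon,\delta,\tau)$-successful} if its output has cosine similarity at least $1-\tau$ with an $(\epsilon,\delta)$-approximate KKT point for the retained data. Their main result \cite[Theorem 4.1]{myv} concerns two-layer ReLU networks of width $n$ with a fixed output layer. It assumes $m$ samples with squared norms in $[0.9,1.1]$ and pairwise inner products of size at most $\phi=\epsilon_d/(4mn)$, where $\epsilon_d\le0.01$. Starting from an $(\epsilon_1,\delta_1)$-approximate KKT point with $\epsilon_1,\delta_1\le 1$, one step is then successful with
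\begin{equation}\label{eq:myv}
\epsilon=\epsilon_1+\frac{9\epsilon_d\epsilon_1}{m-9\epsilon_d}+\frac{23\epsilon_d}{\sqrt m},\qquad
\delta=\delta_1+\frac{9\epsilon_d\delta_1}{m-9\epsilon_d}+\frac{22.6\epsilon_d}{m},\qquad
\tau=\frac{82\epsilon_d}{m}.
\end{equation}
To our knowledge this is still the strongest guarantee for ReLU networks under this criterion. It leaves several questions open. The hypothesis becomes more restrictive as the network gets wider. It is not known whether the errors in \eqref{eq:myv} are necessary. Closeness to an exact retrained solution is known only for linear predictors, and deeper networks are posed in \cite{myv} as an open problem.

We address these questions with the same algorithm and the same criterion. Our contributions are as follows (see also Table~\ref{tab}).
\begin{itemize}
\item We replace near-orthogonality by a condition on the spectrum of the Gram matrix that does not involve the width (Theorem~\ref{thm:main}). Under the hypotheses of \eqref{eq:myv}, our theorem gives
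\begin{equation}\label{eq:ours}
\epsilon=\epsilon_1+\frac{5\epsilon_d}{\sqrt{mn}},\qquad \delta=\delta_1,\qquad \tau=\frac{69\epsilon_d^2}{m^2n}.
\end{equation}
\item We show that our bound on $\epsilon$ is optimal up to a constant, jointly in the sample size, the size of the forget set, the correlation and the fraction of active neurons (Theorem~\ref{thm:lower}). In particular, gradient ascent can stay far from every exact KKT point, however small the correlations are.
\item We show that this obstruction disappears at the global optimum. There, one step approximates the unique max-margin network of the retained data, and a suitable step size can be computed without the retained data (Theorem~\ref{thm:opt}).
\item We treat deep networks with all layers trained, for most choices of the forgotten point (Theorem~\ref{thm:deep}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lllccc}
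\toprule
 & starting point & correlations & $\epsilon-\epsilon_1$ & $\delta-\delta_1$ & $\tau$\\
\midrule
\cite[Theorem 4.1]{myv} & approximate KKT & $\phi\le 1/(400mn)$ & $\phi n\sqrt m$ & $\phi n$ & $\phi n$\\
Corollary~\ref{cor:orth} & approximate KKT & $\phi\le 1/(4m)$ & $\phi\sqrt{nm}$ & $0$ & $\phi^2n$\\
\quad with Proposition~\ref{prop:flow} & gradient flow & $\phi\le 1/(200m)$ & $\phi\sqrt m$ & $0$ & $\phi^2$\\
Theorem~\ref{thm:opt} & global optimum & $\phi\le 1/(40m)$ & $0$ & $0$ & $\phi^2$\\
\bottomrule
\end{tabular}
\caption{Guarantees for two-layer networks, up to absolute constants, specialized to nearly orthogonal data and one forgotten point.}
\label{tab}
\end{table}

\subsection*{Related Work}

Certified unlearning asks that the unlearned and retrained models be statistically indistinguishable. It has been achieved for convex losses \cite{guo,sekhari} and, by noisy fine-tuning on the retained data, for neural networks \cite{koloskova}. These results concern other algorithms and are not comparable with ours. Limitations of gradient ascent in other settings are shown in \cite{mavro,dolgova}. Our lower bound applies to the nearly orthogonal regime in which the method is known to work.

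Several unlearning algorithms project their updates so as to leave the retained data unaffected \cite{hoang,chen,block}, an idea also used in continual learning \cite{ogd}. In particular, Block et al.\ \cite{block} use it to unlearn exactly in linear models and linear networks. We borrow this projection as a proof device: our algorithm does not project, but the KKT point to which we compare it is defined by a projection.

\paragraph{Implicit bias and margin maximization.}
KKT points of ReLU networks need not be optimal \cite{vss}. Solutions with one neuron direction per class are known for orthogonally separable data \cite{phuong} and for leaky ReLU networks on nearly orthogonal data \cite{frei}; see \cite{lai} for a related decoupling in regression. We prove such a structure for the ReLU optimum by a dual certificate, in the spirit of \cite{wang}, and a leave-one-out argument like the one used for linear support vector machines in \cite{hsu}. Proposition~\ref{prop:flow} is a gradient-flow version of the loss-ratio and activation-persistence argument of Kou, Chen and Gu \cite{kou}; only its use for unlearning is new.

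\section{Settings}\label{sec:settings}

\paragraph{Notations.}
Let $[m]=\{1,\dots,m\}$. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\opnorm{\cdot}$ for the operator norm. Let $\cossim(\ba,\bb)=\inner{\ba,\bb}/(\norm{\ba}\norm{\bb})$, with value $0$ if either vector vanishes. The training set is $S=\{(\bx_i,y_i)\}_{i=1}^m\subseteq\reals^d\times\{\pm1\}$. The matrix $X$ has rows $\bx_i^\top$, and $G=XX^\top$. For $T\subseteq[m]$, $S_T$ and $X_T$ denote the restrictions to $T$.

\subsection{Architectures and training}

Let $\sigma(z)=\max(z,0)$. Except in Section~\ref{sec:deep}, we use the model of \cite{myv}:
\begin{equation}\label{eq:net}
N(\btheta,\bx)=\sum_{j=1}^n u_j\,\sigma(\inner{\bw_j,\bx}),\qquad u_j\in\{\pm1/\sqrt n\}\text{ fixed}.
\end{equation}
We identify $\btheta$ with the matrix $W$ whose rows are $\bw_j^\top$. The margins are $q_i=y_iN(\btheta,\bx_i)$. Training is gradient flow on $\mathcal L=\frac1m\sum_i\ell(q_i)$, where $\ell(q)=e^{-q}$ or $\ell(q)=\log(1+e^{-q})$. If $\mathcal L$ falls below $\ell(0)/m$, the flow converges in direction to a KKT point of
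\begin{equation}\label{eq:mm}
\min_\btheta\ \tfrac12\norm{\btheta}^2\quad\text{s.t.}\quad y_iN(\btheta,\bx_i)\ge1\ \text{ for all } i
\end{equation}
\cite{lyu,ji}. This fact motivates the next two definitions, but our proofs do not use it.

\begin{definition}[\cite{lyu,myv}]\label{def:kkt}
The vector $\btheta$ is an \emph{$(\epsilon,\delta)$-approximate KKT point} for $S$ if there are numbers $\lambda_i$ and subgradients $\bg_i\in\partial_\btheta N(\btheta,\bx_i)$ satisfying:
\begin{enumerate}
\item Dual feasibility: $\lambda_i\ge0$ for all $i$.
\item Stationarity: $\norm{\btheta-\sum_i\lambda_iy_i\bg_i}\le\epsilon$.
\item Complementary slackness: $\lambda_i(q_i-1)\le\delta$ for all $i$.
\item Primal feasibility: $q_i\ge1$ for all $i$.
\end{enumerate}
We call $(\lambda_i,\bg_i)_i$ a \emph{certificate}. The point is \emph{exact} if $\epsilon=\delta=0$.
\end{definition}

Here $\partial$ is the Clarke subdifferential. For \eqref{eq:net}, the $j$th row of $\bg_i$ is $u_j\sigma'_{ji}\bx_i^\top$, where $\sigma'_{ji}$ equals $1$ if $\inner{\bw_j,\bx_i}>0$, equals $0$ if $\inner{\bw_j,\bx_i}<0$, and lies in $[0,1]$ otherwise. The proof of Theorem~\ref{thm:main} never changes these numbers. That theorem therefore also holds under any fixed convention for $\sigma'(0)$, including the one used in \cite{myv}.

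\subsection{An objective for unlearning}

Let $F\subset[m]$ index the points to forget, with $k=|F|$ and $1\le k<m$. Let $R=[m]\setminus F$.

\begin{definition}[\cite{myv}]
An algorithm with output $\htheta$ is \emph{$(\epsilon,\delta,\tau)$-successful} for $F$ if $\cossim(\htheta,\ttheta)\ge1-\tau$ for some $(\epsilon,\delta)$-approximate KKT point $\ttheta$ for $S_R$.
\end{definition}

We call $\ttheta$ a \emph{witness}. One sample out of $m$ often has little influence, so even the identity algorithm can achieve a small $\tau$. For this reason we also compare our bounds with the error of leaving $\btheta$ unchanged.

\subsection{Unlearning with gradient ascent}

Fix a certificate for $\btheta$. The loss of point $l$ has subgradient $\ell'(q_l)y_l\bg_l$. With the step sizes $\beta_l=-\lambda_l/\ell'(q_l)\ge0$ chosen in \cite{myv}, gradient ascent returns
\begin{equation}\label{eq:ga}
\GA(\btheta,F)=\btheta+\sum_{l\in F}\beta_l\,\ell'(q_l)y_l\bg_l=\btheta-\sum_{l\in F}\lambda_ly_l\bg_l .
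\end{equation}

\subsection{Data}

\begin{assumption}\label{ass}
The Gram matrix satisfies $\opnorm{G-I}\le 1/2$.
\end{assumption}

We measure the correlation between forgotten and retained points by
\[
\mu=\mu_F=\opnorm{X_RX_F^\top}\le\opnorm{G-I}.
\]
For $F=\{l\}$ this is $(\sum_{i\ne l}\inner{\bx_i,\bx_l}^2)^{1/2}$. We call $S$ \emph{$\phi$-nearly orthogonal} if $\norm{\bx_i}^2\in[0.9,1.1]$ and $|\inner{\bx_i,\bx_{i'}}|\le\phi$ for all $i\ne i'$.

\begin{example}\label{ex:data}
(a) If $S$ is $\phi$-nearly orthogonal, then $\opnorm{G-I}\le0.1+m\phi$ and $\mu\le\phi\sqrt{k(m-k)}$.

(b) Let the $\bx_i$ be i.i.d.\ $\mathcal N(0,I_d/d)$ with $d\ge100m$. With probability at least $1-2e^{-m/2}$ we have $\opnorm{G-I}\le5\sqrt{m/d}$. Then Assumption~\ref{ass} holds, and $\mu_F\le5\sqrt{m/d}$ for all $F$ simultaneously.
\end{example}

\section{Two-Layer ReLU Networks}\label{sec:two}

The width affects our bound only through the fraction of active neurons. Define
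\[
\nu=\nu(\btheta)=\max_{i\in[m]}\frac{n}{|\{j:\inner{\bw_j,\bx_i}>0\}|}.
\]
A feasible network has an active neuron on every sample, so $1\le\nu\le n$.

\begin{theorem}\label{thm:main}
Let $S$ satisfy Assumption~\ref{ass}, and let $\btheta$ be an $(\epsilon_1,\delta_1)$-approximate KKT point of the network \eqref{eq:net} for $S$, with $\epsilon_1,\delta_1\in[0,1]$. For any forget set $F$, put $\htheta=\GA(\btheta,F)$, $\Delta=\norm{\htheta-\btheta}$ and
\begin{equation}\label{eq:E}
E=15\,\mu\sqrt\nu\,\big(\sqrt k+\mu\sqrt m\big).
\end{equation}
\begin{enumerate}
\item \textbf{Absolute error.} $\GA$ is $\big(\epsilon_1+E,\ \delta_1,\ 3E^2/(m-k)\big)$-successful for $F$.
\item \textbf{Relative error.} Some $(\epsilon_1+2\mu\Delta,\delta_1)$-approximate KKT point for $S_R$ lies within distance $2\mu\Delta$ of $\htheta$. In contrast, every $(\epsilon,\delta)$-approximate KKT point for $S_R$ is at distance at least $\Delta/2-\epsilon_1-\epsilon$ from $\btheta$.
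\end{enumerate}
\end{theorem}

To interpret item 2, take $\epsilon_1=0$ and the tolerance $\epsilon=2\mu\Delta$. The step reduces the distance to the set of witnesses from at least $(1/2-2\mu)\Delta$ to at most $2\mu\Delta$. For Gaussian data with $d\gg m$, only an $O(\sqrt{m/d})$ fraction of the distance remains, for every width and every forget set. The absolute error for $k=1$ vanishes once $d\gg\nu m+\sqrt\nu\,m^{3/2}$.

\begin{corollary}\label{cor:orth}
In Theorem~\ref{thm:main}, let $S$ be $\phi$-nearly orthogonal with $\phi\le1/(4m)$. Then $\GA$ is
\[
\big(\epsilon_1+19k\phi\sqrt{\nu m},\ \ \delta_1,\ \ 1100\,k^2\phi^2\nu\big)\text{-successful}
\]
for every forget set of size $k$.
\end{corollary}

Substituting $k=1$, $\nu\le n$ and $\phi=\epsilon_d/(4mn)$ gives \eqref{eq:ours}, which is smaller than \eqref{eq:myv} in each parameter for all $m$ and $n$. For a trained network, $\nu$ is bounded by a constant, so the corollary does not depend on the width at all.

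\begin{proposition}\label{prop:flow}
Let $S$ be $\phi$-nearly orthogonal with $\phi\le1/(200m)$. Draw the signs of the $u_j$ uniformly and the $\bw_j$ from $\mathcal N(0,I_d)$, all independently. Let $\btheta_0$ be a positive multiple of the resulting $W$ with $\max_i|N(\btheta_0,\bx_i)|\le1$. With probability at least $1-me^{-n/32}$, gradient flow from $\btheta_0$ satisfies $\mathcal L(\btheta_t)\to0$, and $\nu\le8$ holds at every $\btheta_t$ and at every limit point of $\btheta_t/\norm{\btheta_t}$.
\end{proposition}

Next we show that \eqref{eq:E} cannot be improved. Call $\htheta$ an \emph{$F$-update} of $\btheta$ if each neuron changes by a vector in the span of $\{\bx_l\}_{l\in F}$. Any sequence of gradient steps on the forgotten points gives an $F$-update, whatever the losses and step sizes.

\begin{theorem}\label{thm:lower}
Let $m=2h+k\le d$ with integers $h\ge k\ge1$, and let $0<\mu\le1/8$. Let $r\ge1$ be an integer such that $2r$ of the $u_j$ have the same sign. There are a dataset $S$ satisfying Assumption~\ref{ass}, a set $F$ of size $k$ with $\mu_F=\mu$, and an exact KKT point $\btheta$ for $S$ with $\nu=n/r$, for which the following holds. If an $F$-update of $\btheta$ is $(\epsilon,\delta,1/200)$-successful for $F$, with any $\delta$, then
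\[
\epsilon\ge\tfrac1{500}\min\{E,\sqrt m\}.
\]
Moreover, if $\phi:=\mu/\sqrt{k(m-k)}$ is at most $1/(4m)$, then $S$ is $\phi$-nearly orthogonal.
\end{theorem}

Thus the additive error in $\epsilon$ is optimal in Theorem~\ref{thm:main} and in Corollary~\ref{cor:orth} whenever it is at most $\sqrt m$. For $n\ge3$ we can take $r=1$, so the factor $\sqrt n$ in Table~\ref{tab} is necessary for a statement about all KKT points. The theorem also shows that the $(0,0,\tau)$ guarantee for linear predictors \cite[Theorem 3.1]{myv} has no analogue for arbitrary KKT points of ReLU networks.

\subsection{Proof sketch}

Stationarity says that $W\approx\sum_i\ba_i\bx_i^\top$ for certain vectors $\ba_i\in\reals^n$, and the ascent step subtracts $D=\sum_{l\in F}\ba_l\bx_l^\top$. The difficulty, identified in \cite{myv}, is that this can flip activations on retained points. Their witness pushes the affected pre-activations away from zero and is then rescaled.

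We instead take $\widetilde W=W-DP^\perp$, where $P$ is the projection onto the span of the retained points and $P^\perp=I-P$. Every retained pre-activation is then \emph{equal} to its original value. The old certificate stays valid, and the only new error is $\norm{DP}\le2\mu\norm D$. To bound $\norm D$ without entrywise control of $G$, we sum the complementary slackness conditions twice: over all points to bound the total size of the $\ba_i$, and then over $F$.

For the lower bound, two groups of neurons share the retained points between them. Each group is kept inactive on the other group's points only by a small negative correlation with the forgotten points. Once those are removed, a witness must either activate these neurons, which changes its direction by a constant, or keep them inactive through its stationarity error. Full proofs are in Appendix~\ref{app:two}.

\section{Max-Margin Networks}\label{sec:opt}

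We now start from a global optimum of \eqref{eq:mm} and compare the unlearned network with the global optimum for the retained data. For $T\subseteq[m]$ and $s\in\{\pm1\}$, let $\bv_s^T$ solve the convex problem
\begin{equation}\label{eq:qp}
\min_\bv\ \norm{\bv}^2\quad\text{s.t.}\quad\inner{\bv,\bx_i}\ge1\ \ (i\in T,\ y_i=s),\qquad\inner{\bv,\bx_i}\le0\ \ (i\in T,\ y_i=-s).
\end{equation}
The following parameter measures the response of these vectors to held-out points:
\[
\zeta=\max\big\{|\inner{\bv_s^T,\bx_i}|:\ s=\pm1,\ |T|\ge m-2,\ i\in[m]\setminus T\big\}.
\]

\begin{theorem}\label{thm:opt}
Suppose that $\opnorm{G-I}\le1/8$, that $\zeta\le1/8$, and that each sign is taken by at least $n/4$ of the $u_j$. Let $F=\{l\}$. Then \eqref{eq:mm} has a unique global optimum $\btheta^*$ for $S$ and a unique global optimum $\btheta^*_R$ for $S_R$. Both are exact KKT points, and:
\begin{enumerate}
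\item \textbf{The step \eqref{eq:ga}.} $\norm{\GA(\btheta^*,F)-\btheta^*_R}\le3\mu$. Hence $\GA$ is $\big(0,0,27\mu^2/(m-1)\big)$-successful.
\item \textbf{An explicit step.} Let $\bg=\nabla_\btheta N(\btheta^*,\bx_l)$, computed with $\sigma'(0)=0$. The ascent step $\htheta=\btheta^*-y_l\bg/\norm{\bg}^2$ satisfies $\norm{\htheta-\btheta_R^*}\le3\mu+5\zeta$. Hence it is $\big(0,0,3(3\mu+5\zeta)^2/(m-1)\big)$-successful.
\item \textbf{The identity.} $\norm{\btheta^*-\btheta^*_R}\ge4/5$.
\end{enumerate}
\end{theorem}

\begin{example}\label{ex:zeta}
The conditions on $G$ and $\zeta$ hold in both of the following cases.

(a) $S$ is $\phi$-nearly orthogonal with $\phi\le1/(40m)$. Here $\zeta\le2m\phi$.

(b) The labels are fixed, the $\bx_i$ are i.i.d.\ $\mathcal N(0,I_d/d)$, $m\ge3$ and $d\ge1600\,m\log m$. Here the conditions hold with probability at least $1-4/m-2e^{-m/2}$, together with $\mu\le5\sqrt{m/d}$ and $\zeta\le3\sqrt{m\log m/d}$.
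\end{example}

For Gaussian data, items 1 and 2 give $\tau=O(1/d)$ and $\tau=O(\log m/d)$. The step in item 2 needs neither the multipliers nor the retained data. It reduces the distance to the retrained network from a constant to $O(\sqrt{m\log m/d})$.

The proof shows that the optimal network computes $\sigma(\inner{\bv_{+1}^T,\bx})-\sigma(\inner{\bv_{-1}^T,\bx})$. A leave-one-out argument controls the multipliers of \eqref{eq:qp}. With these multipliers, the nonconvex Lagrangian of \eqref{eq:mm} lies above a strictly convex quadratic that touches it at this network. The theorem then reduces to the stability of \eqref{eq:qp} under the removal of one constraint. See Appendix~\ref{app:opt}.

\section{Deep Networks}\label{sec:deep}

Now let $L\ge2$ and
\begin{equation}\label{eq:deep}
N(\btheta,\bx)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1\bx)),\qquad\btheta=(W_1,\dots,W_L).
\end{equation}
The widths are arbitrary, and both training and the step \eqref{eq:ga} act on all layers. For feasible $\btheta$ let $\gamma=1/\prod_p\norm{W_p}$. When $\min_iq_i=1$, this is the margin of the network after each layer is scaled to unit norm.

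\begin{theorem}\label{thm:deep}
Let $S$ satisfy Assumption~\ref{ass}, and let $\btheta$ be an $(\epsilon_1,\delta_1)$-approximate KKT point of the network \eqref{eq:deep} for $S$, with $\epsilon_1<\norm\btheta$. Let $\bar\mu=\max_l\mu_{\{l\}}$, $1\le K\le m/48$, and
\[
\xi=4\sqrt{\frac Km}\,\Big(\bar\mu+\frac{K}{m\gamma}\Big).
\]
For all but at most $3m/K$ indices $l$, the algorithm $\GA$ is $(\epsilon_1+\xi\norm\btheta,\ \delta_1,\ 8\xi^2)$-successful for $\{l\}$, with a witness within distance $\xi\norm\btheta$ of its output.
\end{theorem}

\begin{remark}\label{rem:deep}
Under Assumption~\ref{ass}, let $\btheta$ be an exact KKT point.

(a) We have $\gamma\le\sqrt{3/(2m)}$. If $\bar\mu\le\gamma/4$, then for every $l$, every $(\epsilon,\delta)$-approximate KKT point for $S_{[m]\setminus\{l\}}$ is at distance at least $\gamma\norm\btheta/(2\sqrt L)-\epsilon$ from $\btheta$.

(b) If $\btheta$ is a global optimum and all hidden widths are at least $2$, then $\gamma\ge2^{-L/2}/\sqrt{2m}$.

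(c) If $L=2$ and the width is $n$, then $\gamma\ge1/\sqrt{2nm}$.
\end{remark}

For example, fix $L$ and $K$, and consider a global optimum with $\bar\mu\le\gamma/4$. Relative to $\norm\btheta$, gradient ascent then has error $O(1/m)$, while the identity has error $\Omega(1/\sqrt m)$.

The proof uses the same witness as before, modifying only $W_1$. All hidden activations on retained points are then preserved. The additional error is the part of the step that acts on later layers. It is controlled by the product of the point's share of the multipliers, typically $O(1/m)$, and the relative size of its first-layer representation, typically $O(1/\sqrt m)$. See Appendix~\ref{app:deep}.

\section{Discussion and future work}

For two-layer networks on well-conditioned data, we determined the worst-case stationarity error of gradient ascent up to a constant. We also showed that the method approximates exact retraining at the global optimum, although it can fail to do so at other KKT points.

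Several questions remain. We do not know whether our bound on $\tau$ is optimal. The lower bound uses a constructed dataset with a single label, and it would be interesting to know whether the same obstruction occurs along gradient flow on random data. Theorem~\ref{thm:opt} does not assert that gradient flow reaches the global optimum. Outside item 2 of that theorem, the step sizes depend on the multipliers, as they do in \cite{myv}. For deep networks we cover most points, not all of them. Finally, the KKT criterion is a necessary condition for matching retraining, and none of our results is a privacy guarantee.

\appendix

\section{Proofs of data preliminaries for Section~\ref{sec:settings}}

Throughout the appendices, $P$ is the orthogonal projection onto the span of $\{\bx_i\}_{i\in R}$, and $P^\perp=I-P$.

\begin{lemma}\label{lem:data}
Under Assumption~\ref{ass}, the following hold for all $T\subseteq[m]$ and all matrices $B$ of compatible size.
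\begin{enumerate}
\item $\frac12\norm B^2\le\norm{BX_T}^2\le\frac32\norm B^2$.
\item $\opnorm{X_FP}\le\mu/\sqrt{\lambda_{\min}(G)}\le\sqrt2\,\mu$.
\item $\norm{BX_FP^\perp}\ge\norm B/\sqrt2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The eigenvalues of the principal submatrix $X_TX_T^\top$ lie between the extreme eigenvalues of $G$, which gives item 1. Next, $X_FP=(X_FX_R^\top)(X_RX_R^\top)^{-1}X_R$ and $\opnorm{(X_RX_R^\top)^{-1}X_R}=\lambda_{\min}(X_RX_R^\top)^{-1/2}$, which gives item 2. The same formula shows that $BX_FP^\perp=BX_F-CX_R$ for some matrix $C$. Item 3 now follows from item 1 with $T=[m]$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:data}]
For (a), bound $\opnorm{G-I}$ by the largest absolute row sum of $G-I$, and bound $\mu$ by the Frobenius norm of $X_RX_F^\top$. For (b), the singular values of an $m\times d$ standard Gaussian matrix with $m\le d$ all lie within $\sqrt m+t$ of $\sqrt d$, with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{vershynin}. Taking $t=\sqrt m$ gives $\opnorm{G-I}\le4\sqrt{m/d}+4m/d\le5\sqrt{m/d}$. Finally, $X_RX_F^\top$ is a submatrix of $G-I$.
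\end{proof}

\section{Proofs for Section~\ref{sec:two}}\label{app:two}

\subsection{Lemmas for Theorem~\ref{thm:main}}

\begin{lemma}\label{lem:cos}
(1) If $\bb\ne0$, then $\cossim(\ba,\bb)\ge1-2\norm{\ba-\bb}^2/\norm{\bb}^2$.

(2) Under Assumption~\ref{ass}, if a network \eqref{eq:net} with parameters $\ttheta$ is feasible for $S_R$, then $\norm{\ttheta}^2\ge\frac23(m-k)$. Consequently $\cossim(\htheta,\ttheta)\ge1-3\norm{\htheta-\ttheta}^2/(m-k)$ for every $\htheta$.
\end{lemma}

\begin{proof}
(1) Let $c=\norm{\ba-\bb}/\norm\bb$. The claim is trivial if $c\ge1$. If $c<1$, the angle between $\ba$ and $\bb$ is acute and its sine is at most $c$. Its cosine is therefore at least $\sqrt{1-c^2}\ge1-c^2$.

(2) Since $\sum_ju_j^2=1$, we have $1\le|N(\ttheta,\bx_i)|\le\norm{\widetilde W\bx_i}$ for $i\in R$. Hence $m-k\le\norm{\widetilde WX_R^\top}^2\le\frac32\norm{\widetilde W}^2$.
\end{proof}

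The next lemma applies to both architectures, with $W=W_1$ in the case of \eqref{eq:deep}. In both, $N(\btheta,\bx)$ depends on $W$ only through $W\bx$. Thus the $W$-block of $\lambda_iy_i\bg_i$ has the form $\ba_i\bx_i^\top$. Let $A$ be the matrix with columns $\ba_i$, and let $A_T$ consist of the columns indexed by $T$.

\begin{lemma}[The witness]\label{lem:witness}
Let $\btheta$ be an $(\epsilon_1,\delta_1)$-approximate KKT point for an arbitrary dataset $S$, and let $\htheta=\GA(\btheta,F)$. Obtain $\ttheta$ from $\btheta$ by replacing $W$ with $\widetilde W=W-A_FX_FP^\perp$. Then $\ttheta$ is an $(\epsilon_1+\norm{\ttheta-\htheta},\delta_1)$-approximate KKT point for $S_R$.
\end{lemma}

\begin{proof}
For $i\in R$ we have $\widetilde W\bx_i=W\bx_i$. So $N(\ttheta+\mathbf z,\bx_i)=N(\btheta+\mathbf z,\bx_i)$ for every perturbation $\mathbf z$. In particular, $\ttheta$ has margin $q_i$ on point $i$, and $\bg_i\in\partial_\btheta N(\ttheta,\bx_i)$. We use the certificate $(\lambda_i,\bg_i)_{i\in R}$. Dual feasibility, complementary slackness and primal feasibility are the same inequalities as for $\btheta$. For stationarity, \eqref{eq:ga} gives
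\[
\ttheta-\sum_{i\in R}\lambda_iy_i\bg_i=(\ttheta-\htheta)+\Big(\btheta-\sum_{i=1}^m\lambda_iy_i\bg_i\Big),
\]
and the last bracket has norm at most $\epsilon_1$.
\end{proof}

\begin{lemma}[The length of the step]\label{lem:step}
In the setting of Theorem~\ref{thm:main}, $\Delta\le(2+\sqrt2)\sqrt{\nu k}+5\sqrt2\,\mu\sqrt{\nu m}$.
\end{lemma}

\begin{proof}
Here $\ba_i=\lambda_iy_i(u_j\sigma'_{ji})_{j=1}^n$, and $W=AX+V$ with $\norm V\le\epsilon_1\le1$. For each $i$, at least $n/\nu$ of the $\sigma'_{ji}$ equal $1$, so $\lambda_i\le\sqrt\nu\norm{\ba_i}$. Using $\sigma'_{ji}\inner{\bw_j,\bx_i}=\sigma(\inner{\bw_j,\bx_i})$ and complementary slackness, we get
\[
\inner{\ba_i,W\bx_i}=\lambda_iq_i\le\lambda_i+\delta_1\le\sqrt\nu\norm{\ba_i}+1.
\]
Sum this over $i\in T$. By Cauchy--Schwarz and Lemma~\ref{lem:data}(1),
\begin{equation}\label{eq:sum}
\inner{A_TX_T,W}\le\sqrt{\nu|T|}\,\norm{A_T}+|T|\le\sqrt{2\nu|T|}\,\norm{A_TX_T}+|T|.
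\end{equation}
We will use twice that $z^2\le bz+c$ with $b,c\ge0$ implies $z\le b+\sqrt c$.

First take $T=[m]$. The left side of \eqref{eq:sum} is at least $\norm{AX}^2-\norm{AX}$. Hence
\[
\norm{AX}\le\sqrt{2\nu m}+1+\sqrt m\le(2+\sqrt2)\sqrt{\nu m},\qquad\norm A\le\sqrt2\norm{AX}\le5\sqrt{\nu m}.
\]
Next take $T=F$, so that $\norm{A_FX_F}=\Delta$ and $\norm{A_F}\le\sqrt2\Delta$. The left side of \eqref{eq:sum} equals
\[
\Delta^2+\inner{A_F,A_RX_RX_F^\top}+\inner{A_FX_F,V}\ \ge\ \Delta^2-5\sqrt2\,\mu\sqrt{\nu m}\,\Delta-\Delta .
\]
Therefore $\Delta\le\sqrt{2\nu k}+5\sqrt2\,\mu\sqrt{\nu m}+1+\sqrt k$, and the claim follows since $\nu,k\ge1$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main} and Corollary~\ref{cor:orth}}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ttheta$ be the witness of Lemma~\ref{lem:witness}. Since $\htheta=W-A_FX_F$, Lemmas~\ref{lem:data} and~\ref{lem:step} give
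\[
\norm{\ttheta-\htheta}=\norm{A_FX_FP}\le\sqrt2\,\mu\norm{A_F}\le2\mu\Delta\le E.
\]
Together with Lemmas~\ref{lem:witness} and~\ref{lem:cos}(2), this proves item 1 and the first claim of item 2.

Now let $W'$ be any $(\epsilon,\delta)$-approximate KKT point for $S_R$. Its stationarity condition gives $\norm{W'P^\perp}\le\epsilon$. Also $WP^\perp=A_FX_FP^\perp+VP^\perp$, where $V=W-AX$. By Lemma~\ref{lem:data}(3) and (1),
\[
\norm{W-W'}\ge\norm{A_FX_FP^\perp}-\epsilon_1-\epsilon\ge\frac{\norm{A_F}}{\sqrt2}-\epsilon_1-\epsilon\ge\frac{\Delta}{\sqrt3}-\epsilon_1-\epsilon.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orth}]
By Example~\ref{ex:data}(a), Assumption~\ref{ass} holds and $\mu\le\phi\sqrt{k(m-k)}$. In particular $\mu\sqrt m\le\sqrt k/4$. Hence $E\le18.75\,k\phi\sqrt{\nu(m-k)}$, and $3\cdot18.75^2<1100$.
\end{proof}

\subsection{Proof for Proposition~\ref{prop:flow}}

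\begin{proof}
Write $z_{ji}=\inner{\bw_j,\bx_i}$, and let $J_i=\{j:y_iu_j>0,\ z_{ji}(0)>0\}$. Then $|J_i|$ is binomial with parameters $n$ and $1/4$. By Hoeffding's inequality, all $|J_i|$ are at least $n/8$ with probability at least $1-me^{-n/32}$. We work on this event.

The flow is absolutely continuous, and for almost every $t$ it satisfies
\[
\dot\bw_j=u_j\sum_ic_iy_i\sigma'_{ji}\bx_i,\qquad c_i=-\ell'(q_i)/m>0.
\]
All derivatives below are meant almost everywhere. The derivative of an absolutely continuous function vanishes almost everywhere on its zero set, so $\frac{d}{dt}\sigma(z_{ji})=\sigma'_{ji}\dot z_{ji}$. Therefore
\[
\dot q_i=\sum_{i'}c_{i'}y_iy_{i'}G_{ii'}\cdot\frac1n\sum_j\sigma'_{ji}\sigma'_{ji'} .
\]
Let $t^*\in(0,\infty]$ be the first time at which some $z_{ji}$ with $j\in J_i$ vanishes. On $[0,t^*)$,
\[
\frac{0.9}8\,c_i-\frac{c_{\max}}{200}\ \le\ \dot q_i\ \le\ 1.1\,c_i+\frac{c_{\max}}{200}.
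\]
The smallest margin has the largest $c_i$, and the largest margin has the smallest. With $\omega=q_{\max}-q_{\min}$, we obtain
\[
\dot q_{\min}\ge0.1\,c_{\max},\qquad\dot\omega\le1.1\,c_{\min}-0.1\,c_{\max}.
\]
The first inequality keeps $q_{\min}\ge-1$. For either loss, this implies $e^\omega/4\le c_{\max}/c_{\min}\le e^\omega$. Since $e^4/4>11$, we have $\dot\omega<0$ whenever $\omega\ge4$. As $\omega(0)\le2$, it follows that $\omega\le4$ and $c_{\max}\le55\,c_{\min}$ on $[0,t^*)$. For $j\in J_i$ we conclude that
\[
\dot z_{ji}\ge\frac1{\sqrt n}\Big(0.9\,c_i-\frac{c_{\max}}{200}\Big)\ge\frac{c_{\max}}{100\sqrt n}>0.
\]
Hence $t^*=\infty$, and $\nu(\btheta_t)\le8$ for all $t$.

The inequality $\dot q_{\min}\ge0.1|\ell'(q_{\min})|/m$ forces $q_{\min}\to\infty$. So $\mathcal L\to0$ and $\norm{\btheta_t}\to\infty$. Finally $\norm{\dot\btheta}\le2mc_{\max}$, so $z_{ji}(t)\ge(\norm{\btheta_t}-\norm{\btheta_0})/(200m\sqrt n)$ for $j\in J_i$. These neurons are therefore active in every limit direction.
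\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}

\begin{proof}
Negating all $u_j$ and all labels does not change the problem. So we may assume that there are disjoint sets $J_1,J_2$, each consisting of $r$ neurons with $u_j>0$. Put $\nu=n/r$.

\paragraph{(1) The dataset.}
Split $[m]$ into $R_1,R_2,F$ of sizes $h,h,k$, and let all labels be $+1$. Put
\[
\phi=\frac{\mu}{\sqrt{2hk}},\qquad\eta=\frac{k\phi+\mu^2}{3}.
\]
Let $G$ be the symmetric matrix with unit diagonal, entries $-\phi$ between $R=R_1\cup R_2$ and $F$, entries $\eta/h$ between $R_1$ and $R_2$, and zeros elsewhere. Since $k\phi\le\mu\le1/8$, we have $\opnorm{G-I}\le\mu+\eta<1/4$. Thus $G$ is the Gram matrix of unit vectors in $\reals^d$, Assumption~\ref{ass} holds, and $\mu_F=\mu$. If $\phi\le1/(4m)$, then $\eta/h=\frac{k}{3h}\phi(1+2h\phi)\le\phi$, so $S$ is $\phi$-nearly orthogonal.

\paragraph{(2) The KKT point.}
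Let
\[
a=\frac{1+k\phi/2}{1-\mu^2/2}\in[1,1.08],\qquad b=\frac12+ah\phi,\qquad\bv_p=a\sum_{i\in R_p}\bx_i+b\sum_{l\in F}\bx_l\quad(p=1,2).
\]
Note that $bk\phi=(k\phi+a\mu^2)/2\ge\frac32\eta$. We compute
\[
\inner{\bv_p,\bx_i}=\begin{cases}a-bk\phi=1,&i\in R_p,\\ b-ah\phi=1/2,&i\in F,\\ a\eta-bk\phi<0,&i\in R_{3-p}.\end{cases}
\]
Set $\bw_j=(\sqrt n/r)\bv_p$ for $j\in J_p$, and set all other neurons to zero. The network computes $\sigma(\inner{\bv_1,\bx})+\sigma(\inner{\bv_2,\bx})$, so all margins equal $1$ and $\nu(\btheta)=\nu$. Stationarity holds exactly with $\lambda_i=a\nu$ on $R$, $\lambda_l=b\nu$ on $F$, and $\sigma'_{ji}=0$ for the zero neurons.

\paragraph{(3) The coefficients of a witness.}
Let $M\in\{0,1\}^{n\times R}$ be the indicator of $(J_1\times R_1)\cup(J_2\times R_2)$, so that $\norm M^2=2hr$. Every $F$-update $\htheta$ has the form $(a\sqrt n/r)MX_R+CX_F$. Let $\widetilde W$ be an $(\epsilon,\delta)$-approximate KKT point for $S_R$ with $\cossim(\htheta,\widetilde W)\ge1-1/200$. Write
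\[
\rho=\norm{\widetilde W},\qquad\widetilde W=BX_R+\widetilde V,\qquad B_{ji}=\tilde\lambda_iu_j\tilde\sigma'_{ji},\qquad\norm{\widetilde V}\le\epsilon.
\]
Since $2h\ge2m/3$, Lemma~\ref{lem:cos}(2) gives $\rho\ge\frac23\sqrt m$. So we are done if $\epsilon>\rho/100$, and we assume $\epsilon\le\rho/100$.

The projection of $\widetilde W$ onto the line spanned by $\htheta$ is a positive multiple of $\htheta$, at distance at most $\rho\sqrt{2/200}=0.1\rho$ from $\widetilde W$. Hence $\norm{(B-tM)X_R-C'X_F}\le0.11\rho$ for some $t>0$ and some matrix $C'$. Also $\norm{BX_R}\ge0.99\rho$. Since the eigenvalues of $G$ lie in $[3/4,5/4]$, we get $\norm B\ge0.88\rho$ and
\begin{equation}\label{eq:close}
\norm{B-tM}\le0.13\rho,\qquad t\norm M\ge0.75\rho.
\end{equation}

\paragraph{(4) The witness has large norm.}
By feasibility, $\sum_i\tilde\lambda_i\le\sum_i\tilde\lambda_i\tilde q_i=\inner{BX_R,\widetilde W}\le1.01\rho^2$. On the other hand, $B_{ji}\le\tilde\lambda_i/\sqrt n$ and each column of $M$ has $r$ ones. So \eqref{eq:close} gives
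\[
\sum_i\tilde\lambda_i\ge\frac{\sqrt n}r\inner{B,M}\ge\frac{\sqrt n}r\norm M\,(0.75-0.13)\rho=0.62\sqrt{2h\nu}\,\rho.
\]
Thus $\rho\ge0.6\sqrt{2h\nu}$.

\paragraph{(5) The witness has large stationarity error.}
For $j\in J_1$ and $i\in R_2$, define the averages
\[
\bar b_j=\frac1h\sum_{i'\in R_1}B_{ji'},\qquad\bar c_i=\frac1r\sum_{j'\in J_2}B_{j'i}.
\]
The blocks $J_1\times R_1$, $J_2\times R_2$ and $J_1\times R_2$ are disjoint. By Jensen's inequality and \eqref{eq:close},
\[
\sum_{(j,i)\in J_1\times R_2}\Big[(\bar b_j-t)^2+(\bar c_i-t)^2+B_{ji}^2\Big]\le\norm{B-tM}^2\le\frac{t^2\norm M^2}{16}=\frac{t^2hr}8 .
\]
So the bracket is smaller than $t^2/4$ for at least $hr/2$ pairs $(j,i)$. Fix such a pair. We have $B_{ji}<t/2<\bar c_i\le\tilde\lambda_i/\sqrt n$. This forces $\tilde\sigma'_{ji}<1$, and hence $\inner{\widetilde\bw_j,\bx_i}\le0$. If $\widetilde\bv_j^\top$ is the $j$th row of $\widetilde V$, then
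\[
0\ge\inner{\widetilde\bw_j,\bx_i}=B_{ji}+\eta\bar b_j+\inner{\widetilde\bv_j,\bx_i}\ge\frac{\eta t}2+\inner{\widetilde\bv_j,\bx_i}.
\]
The points in $R_2$ are orthonormal, so Bessel's inequality yields $\epsilon^2\ge\frac{hr}2\cdot\frac{\eta^2t^2}4=\eta^2t^2\norm M^2/16$. Combining this with \eqref{eq:close}, step (4) and $2h\ge2m/3$, we obtain
\[
\epsilon\ge\frac3{16}\eta\rho\ge0.1125\,\eta\sqrt{2h\nu}=0.0375\sqrt\nu\big(\mu\sqrt k+\mu^2\sqrt{2h}\big)\ge0.03\,\mu\sqrt\nu\big(\sqrt k+\mu\sqrt m\big)=\frac E{500}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:opt}}\label{app:opt}

\subsection{Lemmas for Theorem~\ref{thm:opt}}

We assume the hypotheses of Theorem~\ref{thm:opt}. Problem \eqref{eq:qp} is feasible because the $\bx_i$ are linearly independent. Its optimality conditions say that $\bv_s^T=\sum_{i\in T}\alpha_{s,i}^T\bx_i$, where $sy_i\alpha^T_{s,i}\ge0$, and where $\alpha_{s,i}^T=0$ unless constraint $i$ is tight.

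\begin{lemma}\label{lem:loo}
Let $|T|\ge m-1$, $l\in T$ and $s\in\{\pm1\}$. Put $\bv=\bv_s^T$, $\bv'=\bv_s^{T\setminus\{l\}}$, $\alpha=\alpha_{s,l}^T$ and $\br=\bv-\alpha\bx_l-\bv'$.
\begin{enumerate}
\item $\norm{\bv-\bv'}\le|\alpha|\norm{\bx_l}$.
\item If $y_l=s$, then $\inner{\bv,\bx_l}=1$ and $7/9\le\alpha\le9/7$. If $y_l=-s$, then $|\alpha|\le8\zeta/7\le1/7$.
\item If $T=[m]$, then $\norm\br\le\sqrt{8/7}\,|\alpha|\,\mu_{\{l\}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i\in T\setminus\{l\}$, let $\alpha_i,\alpha_i'$ be the coefficients of $\bx_i$ in $\bv,\bv'$, and let $e_i\in\{0,1\}$ be the right side of constraint $i$. By the optimality conditions,
\[
(\alpha_i-\alpha_i')\inner{\bv-\bv',\bx_i}=-\alpha_i(\inner{\bv',\bx_i}-e_i)-\alpha_i'(\inner{\bv,\bx_i}-e_i)\le0.
\]
Summing over $i$ gives $\inner{\br,\bv-\bv'}\le0$. Equivalently, $\norm{\bv-\bv'}^2\le\alpha\inner{\bv-\bv',\bx_l}$, which proves item 1. The coefficient of $\bx_l$ in $\bv-\bv'$ is $\alpha$, and the eigenvalues of $G$ lie in $[7/8,9/8]$. Hence
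\[
\tfrac78\alpha^2\le\norm{\bv-\bv'}^2\le\alpha\inner{\bv-\bv',\bx_l}\le\alpha^2\norm{\bx_l}^2\le\tfrac98\alpha^2.
\]
So $\inner{\bv-\bv',\bx_l}=\kappa\alpha$ for some $\kappa\in[7/8,9/8]$. This also holds when $\alpha=0$, by item 1.

Recall that $|\inner{\bv',\bx_l}|\le\zeta\le1/8$. If $y_l=s$, then $\kappa\alpha\ge7/8$. So $\alpha>0$, the constraint is tight, and $\kappa\alpha\in[7/8,9/8]$. If $y_l=-s$ and $\alpha\ne0$, then $\inner{\bv,\bx_l}=0$ and $|\kappa\alpha|\le\zeta$. This proves item 2.

For item 3, take $F=\{l\}$. Then $\br=P\br$, and $\inner{\br,\br+\alpha\bx_l}\le0$ gives $\norm\br\le|\alpha|\norm{P\bx_l}$. Now apply Lemma~\ref{lem:data}(2).
\end{proof}

Let $\pi_s\in[1/4,3/4]$ be the fraction of the $u_j$ that have sign $s$. Let $\Theta(\bv_{+1},\bv_{-1})$ be the network with $\bw_j=\bv_s/(\pi_s\sqrt n)$ whenever $u_j$ has sign $s$. It computes $\sigma(\inner{\bv_{+1},\bx})-\sigma(\inner{\bv_{-1},\bx})$. The map $\Theta$ is linear, and
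\begin{equation}\label{eq:iso}
\sum_s\norm{\bv_s}^2\le\norm{\Theta(\bv_{+1},\bv_{-1})}^2=\sum_s\frac{\norm{\bv_s}^2}{\pi_s}\le4\sum_s\norm{\bv_s}^2.
\end{equation}

\begin{lemma}\label{lem:global}
If $|T|\ge m-1$, then $\btheta^*_T=\Theta(\bv_{+1}^T,\bv_{-1}^T)$ is an exact KKT point and the unique global optimum of \eqref{eq:mm} for $S_T$.
\end{lemma}

\begin{proof}
We drop the superscript $T$, and all sums over $i$ run over $T$. By Lemma~\ref{lem:loo}(2), all margins of $\btheta_T^*$ equal $1$. Let $\lambda_i=\alpha_{y_i,i}/\pi_{y_i}>0$. When $y_i=-s$, the same lemma gives
\begin{equation}\label{eq:dom}
\pi_s\lambda_i\ge\tfrac13\cdot\tfrac79>\tfrac17\ge|\alpha_{s,i}|.
\end{equation}
For a neuron of sign $s$, take $\sigma'_{ji}=1$ if $y_i=s$, and $\sigma'_{ji}=|\alpha_{s,i}|/(\pi_s\lambda_i)$ if $y_i=-s$. The latter value lies in $[0,1]$ and vanishes unless $\inner{\bv_s,\bx_i}=0$, so these choices are admissible. They give $u_j\sum_i\lambda_iy_i\sigma'_{ji}\bx_i=\bv_s/(\pi_s\sqrt n)$. Thus $\btheta_T^*$ is an exact KKT point.

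Consider the Lagrangian $H(\btheta)=\frac12\norm\btheta^2-\sum_i\lambda_i(y_iN(\btheta,\bx_i)-1)$. Up to the constant $\sum_i\lambda_i$, it is a sum over neurons. A neuron $\bw_j=\bv/(\pi_s\sqrt n)$ of sign $s$ contributes $\Phi_s(\bv)/(\pi_s^2n)$, where
\[
\Phi_s(\bv)=\tfrac12\norm\bv^2-\sum_{y_i=s}\alpha_{s,i}\,\sigma(\inner{\bv,\bx_i})+\sum_{y_i=-s}\pi_s\lambda_i\,\sigma(\inner{\bv,\bx_i}).
\]
In the first sum use $\sigma(z)\le(z+1)^2/4=z+(z-1)^2/4$. In the second use $\pi_s\lambda_i\sigma(z)\ge-\alpha_{s,i}z$, which follows from \eqref{eq:dom} and $\alpha_{s,i}\le0$. Both are equalities at $\bv=\bv_s$. Since $\inner{\bv_s,\bx_i}=1$ when $y_i=s$, we get
\begin{align*}
\Phi_s(\bv)&\ge\tfrac12\norm\bv^2-\inner{\bv,\bv_s}-\tfrac14\sum_{y_i=s}\alpha_{s,i}\inner{\bv-\bv_s,\bx_i}^2\\
&\ge-\tfrac12\norm{\bv_s}^2+\big(\tfrac12-\tfrac14\cdot\tfrac97\cdot\tfrac98\big)\norm{\bv-\bv_s}^2\ \ge\ \Phi_s(\bv_s)+\tfrac18\norm{\bv-\bv_s}^2.
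\end{align*}
Summing over neurons shows that every feasible $\btheta$ satisfies
\[
\tfrac12\norm\btheta^2\ge H(\btheta)\ge H(\btheta_T^*)+\tfrac18\norm{\btheta-\btheta_T^*}^2=\tfrac12\norm{\btheta_T^*}^2+\tfrac18\norm{\btheta-\btheta^*_T}^2.\qedhere
\]
\end{proof}

\subsection{Proof for Theorem~\ref{thm:opt} and Example~\ref{ex:zeta}}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Lemma~\ref{lem:global} identifies both optima. The success parameters follow from the distance bounds and Lemma~\ref{lem:cos}(2), so it remains to prove those bounds. Write $\bv_s=\bv_s^{[m]}$, $\bv_s'=\bv_s^R$, $\alpha_s=\alpha_{s,l}^{[m]}$ and $\br_s=\bv_s-\alpha_s\bx_l-\bv_s'$.

\emph{Item 1.} By linear independence, the equation $W=AX$ determines $A$. Hence, for any exact certificate, the step \eqref{eq:ga} replaces each $\bv_s$ with $\bv_s-\alpha_s\bx_l$. By \eqref{eq:iso} and Lemma~\ref{lem:loo},
\[
\norm{\GA(\btheta^*,F)-\btheta_R^*}^2\le4\sum_s\norm{\br_s}^2\le4\cdot\frac87\cdot\frac{81+1}{49}\,\mu^2\le9\mu^2.
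\]

\emph{Item 2.} Let $s=y_l$. The neurons with positive pre-activation on $\bx_l$ are exactly those of sign $s$, so $\norm\bg^2=\pi_s\norm{\bx_l}^2$. The step leaves $\bv_{-s}$ unchanged and replaces $\bv_s$ with $\bv_s-\bx_l/\norm{\bx_l}^2$. Since $\inner{\bv_s,\bx_l}=1$, this vector is $Q\bv_s$, where $Q$ is the projection onto $\bx_l^\perp$. We have $Q\bv_s-\bv_s'=Q\br_s-(I-Q)\bv_s'$. Lemma~\ref{lem:loo} therefore gives
\[
\norm{Q\bv_s-\bv'_s}\le\norm{\br_s}+\frac\zeta{\norm{\bx_l}}\le1.4\mu+1.1\zeta,\qquad\norm{\bv_{-s}-\bv'_{-s}}\le\frac{8\zeta}7\norm{\bx_l}\le1.3\zeta.
\]
By \eqref{eq:iso}, the distance is at most $2(1.4\mu+2.4\zeta)\le3\mu+5\zeta$.

\emph{Item 3.} With $s=y_l$, we have $\norm{\btheta^*-\btheta^*_R}\ge\norm{\bv_s-\bv_s'}\ge(1-\zeta)/\norm{\bx_l}\ge\frac78\sqrt{8/9}>\frac45$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:zeta}]
In both cases Example~\ref{ex:data} gives $\opnorm{G-I}\le1/8$, in case (b) with probability at least $1-2e^{-m/2}$. The minimum-norm vector that makes all constraints of \eqref{eq:qp} tight then has squared norm at most $8m/7$. Hence $\norm{\bv_s^T}^2\le8m/7$.

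(a) Let $i\notin T$. As in Lemma~\ref{lem:data}(2), the projection of $\bx_i$ onto the span of the points in $T$ has norm at most $\sqrt{8/7}\,\phi\sqrt m$. Since $\bv_s^T$ lies in that span, $\zeta\le\frac87m\phi<\frac18$.

(b) For $i\notin T$, the vector $\bv_s^T$ is almost surely well defined and is independent of $\bx_i$. So $|\inner{\bv_s^T,\bx_i}|>\norm{\bv_s^T}\sqrt{6\log m/d}$ has probability at most $2m^{-3}$. The definition of $\zeta$ involves $2m^2$ triples $(s,T,i)$. Outside a further event of probability $4/m$, we thus have $\zeta\le\sqrt{48m\log m/(7d)}\le3\sqrt{m\log m/d}<1/8$.
\end{proof}

\section{Proofs for Section~\ref{sec:deep}}\label{app:deep}

Let $\bg_{i,p}$ be the block of $\bg_i$ in layer $p$, and put $\omega_i=\norm{W_1\bx_i}/\norm{W_1}$. By Assumption~\ref{ass}, $\sum_i\omega_i^2\le3/2$.

\begin{lemma}\label{lem:deep}
For every $i$ and $p$ we have $\inner{\bg_{i,p},W_p}=N(\btheta,\bx_i)$. For $p\ge2$ we also have $\norm{\bg_{i,p}}\le\omega_i/(\gamma\norm{W_p})$.
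\end{lemma}

\begin{proof}
The output $N(\btheta,\bx_i)$ is positively homogeneous of degree one in each $W_p$. For $p\ge2$, it is Lipschitz in $W_p$ with constant $\norm{W_1\bx_i}\prod_{p'\ne1,p}\norm{W_{p'}}=\omega_i/(\gamma\norm{W_p})$. This gives both claims at points of differentiability. They pass to limits and convex combinations, and hence to all Clarke subgradients.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
Let $\btheta^\circ=\sum_i\lambda_iy_i\bg_i$, with layers $W_p^\circ$, and let $\Lambda=\sum_i\lambda_i$. Since $\epsilon_1<\norm\btheta$, we have $\Lambda>0$ and $\norm{\btheta^\circ}\le2\norm\btheta$. As $W_1^\circ=AX$, Lemma~\ref{lem:data}(1) gives $\sum_i\norm{\ba_i}^2\le8\norm\btheta^2$. By Markov's inequality, all but at most $3m/K$ indices $l$ satisfy
\[
\norm{\ba_l}^2\le\frac{8K}m\norm\btheta^2,\qquad\frac{\lambda_l}\Lambda\le\frac Km,\qquad\omega_l^2\le\frac{3K}{2m}.
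\]
Fix such an $l$, and let $\htheta$ and $\ttheta$ be as in Lemma~\ref{lem:witness} with $F=\{l\}$. The first layer of $\ttheta-\htheta$ is $\ba_l(P\bx_l)^\top$. By Lemma~\ref{lem:data}(2), its norm is at most $\sqrt2\,\bar\mu\norm{\ba_l}\le4\bar\mu\sqrt{K/m}\,\norm\btheta$.

For $p\ge2$, layer $p$ of $\ttheta-\htheta$ is $\lambda_ly_l\bg_{l,p}$. Feasibility and Lemma~\ref{lem:deep} give
\[
\Lambda\le\sum_i\lambda_iq_i=\inner{W_p^\circ,W_p}\le\norm{W_p^\circ}\norm{W_p},\qquad\text{and so}\qquad\lambda_l\norm{\bg_{l,p}}\le\frac{\lambda_l}\Lambda\cdot\frac{\omega_l}\gamma\,\norm{W_p^\circ}.
\]
Summing squares over $p\ge2$, these layers have total norm at most
\[
\frac{\lambda_l}{\Lambda}\cdot\frac{\omega_l}\gamma\norm{\btheta^\circ}\le\sqrt{\frac{6K}m}\,\frac K{m\gamma}\,\norm\btheta.
\]
Thus $\norm{\ttheta-\htheta}\le\xi\norm\btheta$, and Lemma~\ref{lem:witness} gives the stated $\epsilon$ and $\delta$. Finally,
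\[
\norm{\ttheta-\btheta}\le\norm{\ba_l}\norm{\bx_l}\le\sqrt{12K/m}\,\norm\btheta\le\norm\btheta/2.
\]
So $\norm\ttheta\ge\norm\btheta/2$, and Lemma~\ref{lem:cos}(1) gives $\cossim(\htheta,\ttheta)\ge1-8\xi^2$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:deep}]
At an exact KKT point, Lemma~\ref{lem:deep} gives $\norm{W_p}^2=\sum_i\lambda_iq_i=\Lambda$ for every $p$. In particular $\norm{W_1}=\norm\btheta/\sqrt L$ and $\norm\btheta^2=L\gamma^{-2/L}$.

(a) Feasibility gives $1\le|N(\btheta,\bx_i)|\le\omega_i/\gamma$ for all $i$, so $m\gamma^2\le3/2$. For $F=\{l\}$ and $\bar\mu\le\gamma/4$,
\[
\norm{W_1P^\perp}\ge\frac{\norm{W_1\bx_l}-\norm{W_1}\norm{P\bx_l}}{\norm{\bx_l}}\ge\frac{\gamma-\sqrt2\,\bar\mu}{\sqrt{3/2}}\norm{W_1}\ge\frac\gamma2\norm{W_1}.
\]
The first layer $W_1'$ of any $(\epsilon,\delta)$-approximate KKT point for $S_R$ satisfies $\norm{W_1'P^\perp}\le\epsilon$, and the claim follows.

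(b) Choose $\bw$ with $\inner{\bw,\bx_i}=y_i$ for all $i$ and $\norm\bw^2\le2m$. Take first-layer rows $\pm\bw^\top$, intermediate layers $I_2$ and last layer $(1,-1)$, padded with zeros. This network computes $\inner{\bw,\bx}$, and the product of its layer norms is $\Pi\le2^{L/2}\sqrt{2m}$. Rescaling its layers to equal norms, with the same product, gives a feasible point of squared norm $L\Pi^{2/L}$. Optimality of $\btheta$ then yields $1/\gamma\le\Pi$.

(c) Write $W_2=(u_1,\dots,u_n)$. Stationarity reads $\bw_j=u_j\sum_i\lambda_iy_i\sigma'_{ji}\bx_i$ and $u_j=\sum_i\lambda_iy_i\sigma(\inner{\bw_j,\bx_i})$, so $\norm{\bw_j}^2=u_j^2$. If $u_j\ne0$, then $\norm{\sum_i\lambda_iy_i\sigma'_{ji}\bx_i}=1$, and hence $\sum_i(\lambda_i\sigma'_{ji})^2\le2$. By feasibility, each $i$ has $\sigma'_{ji}=1$ for some such $j$. Therefore $\sum_i\lambda_i^2\le2n$, and $1/\gamma=\Lambda\le\sqrt{2nm}$.
\end{proof}

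\end{document}
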